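# Robust Pole Assignment of Descriptor Systems by Determinant Maximization: A Sharp Guarantee for Distinct Poles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust pole assignment seeks the best conditioned closed-loop eigenvector matrix for prescribed poles. Let $\kappa_*$ be this optimum for a strongly controllable descriptor system with $n$ states and $m$ inputs under proportional plus derivative state feedback. Suppose that the poles are assignable and distinct, with chordal separation $\delta$. We prove that an eigenvector matrix with unit columns and maximal determinant has condition number at most $((2n/\delta)^c\kappa_*)^{1+h_m}$, where $c$ is an absolute constant and $h_m=1+\frac12+\dots+\frac1m$. For determinant maximization, the exponent of $\kappa_*$ is best possible for every $m$. A randomized exchange method attains the same bound, with real feedback, in an expected $O(n^5\log n)$ exact arithmetic operations. Repeated infinite poles are allowed when the number of finite poles is maximal. Weaker bounds, with an exponent linear in $m$ and a controllability factor, are proved for other numbers of infinite poles and, when all poles are finite and real, for the two-column maximizers of Tits and Yang.

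## 1 Introduction

We study the descriptor system
$$E\dot x(t)=Ax(t)+Bu(t),\tag{1}$$
where $E,A\in\mathbb R^{n\times n}$ and $B\in\mathbb R^{n\times m}$. A proportional plus derivative state feedback (PD-SF) replaces $(A,E)$ by $(A+BF,E+BG)$. Put $q=\operatorname{rank}[E\ B]$. For strongly controllable systems, Bunse-Gerstner, Mehrmann and Nichols [4] showed that a regular closed loop of index at most one can be given $r$ prescribed finite poles whenever $q-m\le r\le q$. The feedback is usually far from unique. We consider the following version of the robust pole assignment problem treated by Guo [7].

*RPA-PDSF:* Given a self-conjugate list of $r$ distinct finite poles and $n-r$ infinite poles, find real $F,G$ such that the closed loop is regular, has index at most one and has these poles. Make $\kappa(X)=\|X\|_F\|X^{-1}\|_F$ as small as possible, where $X$ is the matrix of unit right eigenvectors.

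The case $E=I$, $r=n$ is the classical problem of Kautsky, Nichols and Van Dooren [10]. Tits and Yang [12] observed that one of the methods in [10] maximizes $|\det X|$ one column at a time, and they extended it to two columns. Methods for descriptor systems appear in [9, 13]. The Schur methods [5, 7, 8] place the poles successively and minimize each new contribution to a departure from normality. Their output depends on the order of the poles and on the first vector, whose best choice is left open in [7]. The influence of $\kappa(X)$ on the sensitivity of the problem is analysed in [11].

These methods are mainly compared by experiment. A basic question remains: *if a well-conditioned closed loop exists, can one be found efficiently?*

Write $\kappa_*$ for the optimum. The only general guarantee we know for a determinant maximizer follows from $\|X\|_2\|X^{-1}\|_2<2/|\det X|$ [6], and it is of order $\kappa_*^{\,n}$. The related problem of selecting one vector from each of several finite sets has also been studied. There the determinant can be approximated in polynomial time [2], while the approximation scheme in [3] for the smallest singular value takes time exponential in the dimension.

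We show that in pole assignment the exponent $n$ can be replaced by a harmonic number of the number of inputs. Let $\delta$ be the least chordal distance between distinct poles, and let $h_m=\sum_{k=1}^m1/k$. If $r=q$ or $r=n-1$, then every determinant maximizer satisfies
$$\kappa(X)\le\big((2n/\delta)^c\,\kappa_*\big)^{1+h_m},\tag{2}$$
with $c$ an absolute constant (Theorem 6). The system enters this bound only through $n$, $m$ and $\kappa_*$. In particular, no genericity or margin of controllability is needed. Up to the term in $n/\delta$, the number of digits $\log\kappa(X)$ is within a factor $2+\ln m$ of the optimum.

A polynomial-time randomized method attains (2), whatever the order of the poles (Theorem 10). For every $m$, no smaller exponent of $\kappa_*$ is valid for determinant maximizers (Theorem 11).

A second argument gives exponents linear in $m$, with an additional controllability factor (Theorem 9). It covers the remaining values of $r$, with probability at least $1/2$. It also covers the two-column maximizers of [12] when all poles are finite and real.

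The exchange step is adapted from Brown, Laddha, Pittu, Singh and Tetali [2]. The main new ingredient is an inequality between consecutive exterior powers of the return difference of two closed loops.

Section 2 fixes the notation. Section 3 develops the method and proves its guarantees. Section 4 constructs the extremal examples, and Section 5 concludes.

## 2 Notations and Preliminaries

Throughout, $B$ has full column rank $m<n$, the finite poles are distinct, and the RPA-PDSF is feasible. The system is strongly controllable, that is,
$$\operatorname{rank}[\lambda E-A\ \ B]=n\quad(\lambda\in\mathbb C),\qquad \operatorname{rank}[E\ \ AN_\infty\ \ B]=n,$$
where the columns of $N_\infty$ span the null space $\mathcal N(E)$. Let $[Q_1\ Q_2]$ be orthogonal with $\mathcal R(Q_1)=\mathcal R(B)$, and put $A_2=Q_2^\top A$, $E_2=Q_2^\top E$.

Poles are written $(\alpha_j,\beta_j)$ with $|\alpha_j|^2+|\beta_j|^2=1$, and $J$ is the index set of the finite ones. The chordal distance is $|\alpha_i\beta_j-\alpha_j\beta_i|$. We set $\delta=1$ if all poles coincide. The pole conjugate to pole $j$ has index $\bar\jmath$, with $\bar\jmath=j$ for real and infinite poles. Let
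$$\mathcal S_j=\mathcal N(\beta_jA_2-\alpha_jE_2)\subset\mathbb C^n .$$

A nonsingular matrix $X$ with unit columns $x_j\in\mathcal S_j$ is *admissible*. It is *self-conjugate* if $x_{\bar\jmath}=\bar x_j$ for all $j$. The rows of $X^{-1}$ are denoted by $y_j$.

Every feasible closed loop has an admissible eigenvector matrix. We define $\kappa_*$ as the minimum of $\kappa(X)$ over all admissible $X$, self-conjugate or not. This only strengthens our upper bounds.

Let $Z_j$ be an orthonormal basis of $\mathcal S_j$. As in [10], the number
$$\kappa_S=1/\sigma_n([Z_1\ \cdots\ Z_n])$$
satisfies $\kappa_S\le\kappa_*$, because an admissible matrix is $[Z_1\ \cdots\ Z_n]$ times an isometry.

We write $f\lesssim g$ if $f\le(2n/\delta)^cg$ for an absolute constant $c$. The letter $P$ denotes a sufficiently large absolute power of $2n/\delta$.

**Lemma 1.** *There are real $\tilde A,\tilde E$ and numbers $\lambda_j$, obtained from the poles by a real Möbius transformation, with the following properties.*

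(a) *$|\lambda_j|\le1$, and distinct $\lambda_j$ are at least $\delta/(n+1)$ apart.*

(b) *The space $\mathcal U=\mathcal N(\tilde E)$ has dimension $m$. For every admissible $X$, the matrix $H=X\operatorname{diag}(\lambda_j)X^{-1}$ satisfies*
$$\tilde EH=\tilde A,\qquad \mathcal S_j=\{x:(\lambda_j-H)x\in\mathcal U\}.$$

(c) *If $r=q$, the columns $x_j$, $j\in J$, of every admissible matrix span the same space $\mathcal V$, and $\mathcal U\subset\mathcal V$.*

*Proof.* Take $n+1$ equally spaced points on the real projective line. Their chordal distances are at least $2/(n+1)$. Hence one of them, $(\alpha_0,\beta_0)$ with $\alpha_0^2+\beta_0^2=1$, has distance at least $1/(n+1)$ from every pole. Put
$$\tilde E=\alpha_0E_2-\beta_0A_2,\qquad \tilde A=\frac{\alpha_0A_2+\beta_0E_2}{n+1},\qquad \lambda_j=\frac{\alpha_0\alpha_j+\beta_0\beta_j}{(n+1)(\alpha_0\beta_j-\beta_0\alpha_j)} .$$
This gives (a), and
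$$\beta_jA_2-\alpha_jE_2=(n+1)(\alpha_0\beta_j-\beta_0\alpha_j)(\tilde A-\lambda_j\tilde E).\tag{3}$$
Thus $\tilde EH=\tilde A$. Since $[\tilde A\ \tilde E]$ has full row rank, so has $\tilde E$, and (b) follows.

For (c) we may assume $q<n$. Then $\infty$ is a pole, so $\beta_0\ne0$. The space $\mathcal V=\{x:A_2x\in\mathcal R(E_2)\}$ therefore contains $\mathcal U$, as well as every $\mathcal S_j$ with $j\in J$. Its dimension is $q$, because $\operatorname{rank}E_2=q-m$ and $\operatorname{rank}[A_2\ E_2]=n-m$. ∎

Put $\rho=\delta/(2n+2)$. Let $\Delta_j$ be the closed disc of radius $\rho$ about $\lambda_j$, and let $\Omega$ be the Riemann sphere with the interiors of these discs removed. All the circles $\partial\Delta_j$ lie in $\Omega$.

For a map $W$ between $m$-dimensional Hilbert spaces, $\wedge^kW$ denotes its $k$th exterior power. Its norm is the product of the $k$ largest singular values of $W$. If $W$ is invertible, Jacobi's identity states that in orthonormal bases
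$$\wedge^kW=\det W\cdot(\wedge^{m-k}W^{-1})^\top,\tag{4}$$
up to a fixed signed permutation of rows and columns. Exterior multiplication by a vector $v$ has norm at most $\|v\|$. Contraction $\iota_\varphi$ by a functional $\varphi$ has norm at most $\|\varphi\|$.

**Lemma 2.** *Let $W(z)-C/(z-\lambda_j)$ be holomorphic near $\Delta_j$, with $\operatorname{rank}C\le1$. Then $\wedge^kW$ has at most a simple pole at $\lambda_j$, and*
$$\|\operatorname{Res}_{\lambda_j}\wedge^kW\|\le\|C\|\max_{\partial\Delta_j}\|\wedge^{k-1}W\| .$$

*Proof.* Write $C=v\varphi$. For any $W$ and any scalar $t$,
$$\wedge^k(W+tC)=\wedge^kW+t\,v\wedge(\wedge^{k-1}W)\,\iota_\varphi .$$
Applied to the holomorphic part, this gives the first claim. For the second, apply it to $W(z)$ with $t=-1/(z-\lambda_j)$ and integrate over $\partial\Delta_j$. ∎

## 3 Solving the RPA-PDSF via cycle exchanges

### 3.1 The parametric solution

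Let $X$ be admissible and self-conjugate, so that $H$ is real. Let $U$ be a real orthonormal basis of $\mathcal U$. Then $\hat E=Q_2\tilde E+Q_1U^\top$ is nonsingular. The equations
$$A+BF=\hat E\big((n+1)\alpha_0H-\beta_0I\big),\qquad E+BG=\hat E\big(\alpha_0I+(n+1)\beta_0H\big)\tag{5}$$
have real solutions $F,G$, since they become identities after multiplication by $Q_2^\top$. The resulting pencil is regular and diagonalizable, with the prescribed poles and eigenvector matrix $X$. It therefore suffices to choose $X$.

### 3.2 Assigning complex conjugate poles

**Lemma 3.** *Let $\hat X$ be admissible, and suppose that self-conjugacy fails on at most $k$ of the sets $\{j,\bar\jmath\}$. Changing only these columns, and evaluating $O(k)$ determinants, one obtains a self-conjugate admissible $X$ with $|\det X|\ge2^{-k}|\det\hat X|$.*

*Proof.* Treat the sets one at a time. If $j=\bar\jmath$, the real or the imaginary part of column $j$ retains at least half of the determinant. Normalizing it causes no loss.

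If $j\ne\bar\jmath$, let $\phi(v,w)$ be the determinant with $v$ and $\bar w$ in positions $j$ and $\bar\jmath$. This form is sesquilinear on $\mathcal S_j$. For unit $v,w$,
$$4\phi(v,w)=\sum_{s=0}^3\mathrm i^s\phi(v+\mathrm i^sw,\,v+\mathrm i^sw),\qquad \sum_{s=0}^3\|v+\mathrm i^sw\|^2=8 .$$
Hence one of the vectors $v+\mathrm i^sw$, normalized to $x$, has $|\phi(x,x)|\ge|\phi(v,w)|/2$. ∎

### 3.3 Exchanging eigenvectors along a cycle

For an admissible $X$, define
$$a_{ij}=\max\{|y_ix|:x\in\mathcal S_j,\ \|x\|=1\}=\|y_iZ_j\| .$$
A cycle of $k\ge1$ distinct indices has weight $a_{j_1j_2}a_{j_2j_3}\cdots a_{j_kj_1}$. It is *heavy* if its weight exceeds $(12k^2)^k$. We call $X$ *saturated* if it has no heavy cycle, and we put $\theta=12n^2$.

The next lemma is a subspace version of [2, Lemma 2].

**Lemma 4.** *If a self-conjugate admissible $X$ is not saturated, then $O(n^4)$ operations produce another such matrix whose determinant is at least twice as large in modulus. In particular, every maximizer of $|\det X|$ among self-conjugate admissible matrices is saturated.*

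*Proof.* Number a shortest heavy cycle $1,\dots,k$, with indices modulo $k$. Write its weight as $\tau^k$, where $\tau>12k^2$. Choose unit vectors $s_{i+1}\in\mathcal S_{i+1}$ with $|y_is_{i+1}|=a_{i,i+1}$. Replacing $x_1,\dots,x_k$ by $s_1,\dots,s_k$ multiplies the determinant by $\det T$, where $T=(y_is_j)_{i,j\le k}$.

After a diagonal similarity, $|T_{i,i+1}|=\tau$ for all $i$. Any other entry $T_{ij}$, together with the path $j,j+1,\dots,i$, forms a cycle of some length $l<k$. Each such length occurs once in each row. By minimality,
$$|T_{ij}|\le(12l^2)^l\tau^{1-l}\le\tau(l/k)^{2l}\le\tau\,4^{-\min(l,k-l)} .$$
For $l>k/2$, the last step uses $1+x\ge2^x$ on $[0,1]$.

In each row, the moduli of these entries thus sum to at most $2\tau/3$. Gershgorin's theorem, applied after a cyclic permutation of the columns, gives $|\det T|\ge(\tau/3)^k$. Lemma 3 restores self-conjugacy and leaves a gain of at least $(\tau/6)^k\ge2$.

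A shortest heavy closed walk is a cycle, since otherwise it would split into two shorter closed walks, one of them heavy. It can therefore be found from the first $n$ powers of $(a_{ij})$ in the $(\max,\times)$ algebra. All these steps cost $O(n^4)$. ∎

### 3.4 Assigning the infinite poles

If $r=q$ or $r=n-1$, the infinite poles are treated like any other real pole. In the remaining cases we fix their eigenvectors first, as in [7], but choose them at random.

**Lemma 5.** *Let $Z_\infty$ be a real orthonormal basis of $\mathcal N(E_2)$, and let $\Theta$ be a real standard Gaussian matrix with $n-r$ columns. Let $X_\infty$ be a real orthonormal basis of $\mathcal R(Z_\infty\Theta)$. Almost surely, $X_\infty$ is the block of infinite eigenvectors of an admissible $X''$. With probability at least $1/2$, one can take $\kappa(X'')\lesssim\kappa_*^2$.*

*Proof.* Let $X'$ be optimal, and let $Y$ consist of the rows of $X'^{-1}$ with indices outside $J$. The matrix $YZ_\infty$ has a right inverse of norm at most $\sqrt n$. So for every unit row vector $w$, the real or the imaginary part of $wYZ_\infty$ has norm at least $(2n)^{-1/2}$.

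Condition on all but one column of $YZ_\infty\Theta$. The remaining column lies within $\varepsilon$ of their span with probability at most $\varepsilon\sqrt{2n}$. Hence this matrix is almost surely nonsingular, and its inverse has norm $\lesssim1$ with probability at least $3/4$. Also $\|\Theta\|_F\le2n$ with probability at least $3/4$. On both events, $\|(YX_\infty)^{-1}\|\lesssim1$.

Let $X''$ be $X'$ with its infinite block replaced by $X_\infty$. Then $X'^{-1}X''$ is block triangular. Its diagonal blocks are $I$ and $YX_\infty$, and its off-diagonal block has norm at most $\kappa_*$. The claim follows. ∎

Once $X_\infty$ is fixed, we apply the exchanges with $\mathcal S_j$ replaced by $\operatorname{span}(x_j)$ for $j\notin J$. No heavy cycle then contains an infinite pole.

### 3.5 Comparing two closed loops

Let $X$ and $X'$ be admissible, with associated matrices $H$ and $H'$. Put $K=\|X'^{-1}\|_2\ge1$ and define the norm $|u|_0=\|X'^{-1}u\|/K$. Then
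$$|y_j'u|\le K|u|_0,\qquad |x|_0\le\|x\|,\qquad |(\lambda_j-H')x|_0\le2\|x\| .\tag{6}$$

The range of $H-H'$ lies in $\mathcal U$. Therefore $(z-H)(z-H')^{-1}$ preserves $\mathcal U$ and induces the identity on $\mathbb C^n/\mathcal U$. Let $R(z)$ be its restriction to $\mathcal U$. This is the classical return difference. Since $H$ and $H'$ have the same spectrum, $\det R\equiv1$. On $\mathcal U$,
$$R(z)=I+\sum_j\frac{(\lambda_j-H)x_j'y_j'}{z-\lambda_j},\qquad R(z)^{-1}=I+\sum_j\frac{(\lambda_j-H')x_jy_j}{z-\lambda_j}.\tag{7}$$

Suppose that $\lambda_j$ is a simple eigenvalue. Choose an orthogonal projector $\Pi_j$ of rank one on $(\mathcal U,|\cdot|_0)$ with $y_j'(I-\Pi_j)=0$. Put
$$D_j(z)=(z-\lambda_j)\Pi_j+I-\Pi_j,\qquad Y_j(z)=(z-H')^{-1}D_j(z).$$
The spectral expansion of $(z-H')^{-1}$ shows that $Y_j$ is holomorphic on $\Delta_j$. With Lemma 1(b), we have there
$$R(z)D_j(z)=(z-H)Y_j(z),\qquad \|Y_j(z)u\|\lesssim K|u|_0,\qquad Y_j(\lambda_j)\,\mathcal U\subset\mathcal S_j .\tag{8}$$
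Moreover, for an orthogonal projector $\Pi_j^{(k)}$,
$$\wedge^kD_j(z)=(z-\lambda_j)\Pi_j^{(k)}+I-\Pi_j^{(k)} .\tag{9}$$

### 3.6 Supporting theorems

**Theorem 6.** *Let the finite poles be distinct, and let $r=q$ or $r=n-1$. There is an absolute constant $c$ such that every saturated admissible $X$ satisfies*
$$\kappa(X)\le\kappa_S\big((2n/\delta)^c\kappa_*\big)^{h_m}\le\big((2n/\delta)^c\kappa_*\big)^{1+h_m}.$$

We prepare the proof with two lemmas. Fix a saturated $X$ and an optimal $X'$, so that $K\le\kappa_*$.

Let $J_0=J$ if $r=q$, and let $J_0=\{1,\dots,n\}$ otherwise. For $j\in J_0$ the eigenvalue $\lambda_j$ is simple. For $j\notin J_0$, Lemma 1(c) shows that $y_j$ and $y_j'$ vanish on $\mathcal U$. Thus only indices in $J_0$ contribute to (7).

We use the usual potentials of a weighted directed graph. Give the edge $i\to j$ the weight $a_{ij}/\theta$, so that every cycle has weight at most one. Let $\ell_j$ be the largest weight of a walk ending at $j$, where the empty walk has weight one. Then
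$$1\le\ell_j<\infty,\qquad \ell_ia_{ij}\le\theta\ell_j .$$

Define a second norm by $|u|_1^2=\sum_i\ell_i^2|y_iu|^2$. Since $y_i(\lambda_j-H)=(\lambda_j-\lambda_i)y_i$,
$$|y_ju|\le|u|_1/\ell_j,\qquad |(\lambda_j-H)x|_1\lesssim\ell_j\|x\|\quad(x\in\mathcal S_j).\tag{10}$$

Regard $R(z)$ as a map from $(\mathcal U,|\cdot|_0)$ to $(\mathcal U,|\cdot|_1)$. For $j\in J_0$, equations (6)–(8) and (10) give
$$\|(\lambda_j-H)Y_j(\lambda_j)\|\le PK\ell_j,\qquad \|\operatorname{Res}_{\lambda_j}R^{-1}\|\le2/\ell_j .\tag{11}$$
Finally, put
$$M_k=\max_{z\in\Omega}\|\wedge^kR(z)\| .$$
In orthonormal bases for the two norms, the determinant of $R$ is a constant of modulus $M_m$.

**Lemma 7.** *For $1\le k<m$ we have $M_k^{1+1/k}\lesssim KM_{k+1}$.*

*Proof.* It suffices to find an index $j$ with
$$M_k\lesssim(PK\ell_j)^k\qquad\text{and}\qquad \ell_jM_k\lesssim M_{k+1}.\tag{12}$$
By Lemma 2, there are constant maps $C_j$ such that
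$$\wedge^kR(z)=\wedge^kR(\infty)+\sum_{j\in J_0}\frac{C_j}{z-\lambda_j}.$$

**Case i** (some $\|C_j\|\ge\rho M_k/(4n^{3/2})$). By (8) and (9),
$$C_j=\wedge^k\big((\lambda_j-H)Y_j(\lambda_j)\big)\,\Pi_j^{(k)},$$
so $\|C_j\|\le(PK\ell_j)^k$. On the other hand, (4), Lemma 2 and (11) give
$$\|C_j\|=M_m\|\operatorname{Res}_{\lambda_j}\wedge^{m-k}R^{-1}\|\le\frac{2M_m}{\ell_j}\max_\Omega\|\wedge^{m-k-1}R^{-1}\|=\frac{2M_{k+1}}{\ell_j}.$$
This proves (12).

**Case ii** (all $\|C_j\|<\rho M_k/(4n^{3/2})$). Now
$$\|\wedge^kR(z)-\wedge^kR(\infty)\|\le\frac{M_k}{4\sqrt n}\qquad(z\in\Omega).\tag{13}$$
Let $w_1,\dots,w_m$ be orthonormal right singular vectors of $R(\infty)$, in order of decreasing singular value, and put $v=w_m$. Since $\sum_j|y_j'v|^2=K^2$, some $j\in J_0$ has $|y_j'v|\ge K/\sqrt n$. Set
$$u_i=w_i-\frac{y_j'w_i}{y_j'v}\,v\quad(1\le i\le k),\qquad \xi=u_1\wedge\dots\wedge u_k .$$
Then $y_j'u_i=0$, and (6) gives
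$$|\xi|_0^2=1+\sum_{i\le k}\frac{|y_j'w_i|^2}{|y_j'v|^2}\le\frac{K^2}{|y_j'v|^2}\le n .$$
The coefficient of $w_1\wedge\dots\wedge w_k$ in $\xi$ is one. Hence
$$|\wedge^kR(\infty)\xi|_1\ge\|\wedge^kR(\infty)\|\ge3M_k/4 .$$

Because $D_j(z)u_i=u_i$, the function $\omega(z)=\wedge^kR(z)\xi$ is holomorphic on $\Delta_j$. The maximum principle with (13), followed by (11), yields
$$M_k/2\le|\omega(\lambda_j)|_1\le\sqrt n\,(PK\ell_j)^k .$$
This gives the first half of (12).

For the second half, consider
$$u(z)=(\lambda_j-H')x_j+(z-\lambda_j)\frac{y_j'x_j}{y_j'v}\,v\ \in\mathcal U .$$
On $\Delta_j$ we have $|u(z)|_0\le2+\sqrt n$. Applying each $y_i'$ shows that $x(z)=(z-H')^{-1}u(z)$ is holomorphic there, with $x(\lambda_j)=x_j$. Consequently
$$b(z)=\frac{R(z)u(z)}{z-\lambda_j}=\frac{(z-H)x(z)}{z-\lambda_j}$$
is holomorphic on $\Delta_j$, and $y_jb(\lambda_j)=y_jx_j=1$.

The functional $y_j$ annihilates each factor $(\lambda_j-H)Y_j(\lambda_j)u_i$ of $\omega(\lambda_j)$. Thus $\iota_{y_j}(b\wedge\omega)=\omega$ at $\lambda_j$. By (10) and the maximum principle,
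$$\ell_jM_k/2\le|(b\wedge\omega)(\lambda_j)|_1\le\rho^{-1}(2+\sqrt n)\sqrt n\,M_{k+1}.$$
This completes (12). ∎

**Lemma 8.** *Let $\eta_j$ be the norm of $y_j$ on $(\mathcal U,|\cdot|_1)$. For every $j$:*

(a) *$\eta_jM_m^{1/m}\lesssim K$;*

(b) *$|(\lambda_j-H)x|_1\lesssim M_1$ for all unit vectors $x\in\mathcal S_j$.*

*Proof.* (a) Assume $\eta_j>0$, so that $j\in J_0$. Let $\Pi$ be the orthogonal projector of $(\mathcal U,|\cdot|_1)$ with kernel $\mathcal U\cap\mathcal N(y_j)$. Then $|\Pi u|_1=|y_ju|/\eta_j$. Put
$$W(z)=\big((z-\lambda_j)\Pi+I-\Pi\big)^{-1}R(z)D_j(z).$$
Its determinant has modulus $M_m$. By (8),
$$y_jR(z)D_j(z)=(z-\lambda_j)\,y_jY_j(z).$$
So $W$ is holomorphic at $\lambda_j$, and
$$\|W(\lambda_j)\|\le PK\ell_j+a_{jj}\|Y_j(\lambda_j)\|/\eta_j\lesssim K/\eta_j .$$
Here we used $a_{jj}\le\theta$ and $\ell_j\le1/\eta_j$. Now (a) follows from $M_m\le\|W(\lambda_j)\|^m$.

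(b) Suppose that $s\in\mathcal S_j$ has $\|s\|\lesssim1$, and that $y_i's=0$ whenever $\lambda_i=\lambda_j$. Then
$$f(z)=R(z)(\lambda_j-H')s$$
is holomorphic on $\Delta_j$, with $f(\lambda_j)=(\lambda_j-H)s$ and $y_jf'(\lambda_j)=y_js$. Cauchy's estimates and (10) give
$$|(\lambda_j-H)s|_1\lesssim M_1,\qquad \ell_j|y_js|\lesssim M_1 .\tag{14}$$

If $j\in J_0$, choose $s=c_1x_j+c_2x$ with $y_j's=0$ and $\max(|c_1|,|c_2|)=1$. When $|c_2|\ge1/(2\theta)$, the first estimate in (14) proves (b). Otherwise $|c_1|=1$ and $|y_js|\ge1/2$. Then $\ell_j\lesssim M_1$, and (10) proves (b).

If $j\notin J_0$, take $s=x-\sum_{i\notin J_0}x_iy_ix$, which lies in $\mathcal V\cap\mathcal S_j$. In this sum $\mathcal S_i=\mathcal S_j$, so $|y_ix|\le a_{ii}\le\theta$. Since $(\lambda_j-H)s=(\lambda_j-H)x$, the first estimate in (14) applies again. ∎

*Proof of Theorem 6.* Lemma 7 says that
$$M_k^{1/k}\le(PK)^{1/(k+1)}M_{k+1}^{1/(k+1)} .$$
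Combining these inequalities for $k=1,\dots,m-1$ gives
$$M_1\le(PK)^{h_m-1}M_m^{1/m}.$$
If $\lambda_i\ne\lambda_j$, then $y_ix=y_i(\lambda_j-H)x/(\lambda_j-\lambda_i)$. Lemma 8 therefore yields
$$a_{ij}\lesssim\eta_iM_1\lesssim K(PK)^{h_m-1}.$$
If $\lambda_i=\lambda_j$, then $a_{ij}=a_{ii}\le\theta$. Finally, $\|y_i\|\le\kappa_S\sqrt n\max_ja_{ij}$, which proves the theorem. ∎

The next theorem uses only cycles of length one and two. It involves the controllability margin
$$\mu=\min_{j\in J}\frac{\sigma_{n-m}(\beta_jA_2-\alpha_jE_2)}{\|[A_2\ E_2]\|_2}\in(0,1],$$
with $\mu=1$ if $J$ is empty.

**Theorem 9.** *Let the finite poles be distinct. Let $X$ be admissible, with orthonormal infinite eigenvectors and with $a_{ij}a_{ji}\le\theta^2$ for all $i,j\in J$. Then, for every admissible $X'$ with the same infinite eigenvectors,*
$$\kappa(X)\le\mu^{-1}\big((2n/\delta)^c\kappa(X')\big)^{m+1},$$
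*where $c$ is an absolute constant.*

*Proof.* In this proof $\mathcal U$ always carries the norm $|\cdot|_0$. The terms of (7) with $j\notin J$ vanish. Put
$$\Phi(\zeta,z)=R(\zeta)^{-1}R(z),\qquad \Gamma_k=\max_{\Omega\times\Omega}\|\wedge^k\Phi\| .$$
Then $\Gamma_k\ge1$ and $\Gamma_0=\Gamma_m=1$. Since $\Phi(\zeta,z)^{-1}=\Phi(z,\zeta)$, identity (4) gives $\Gamma_k=\Gamma_{m-k}$.

In each variable, $\wedge^k\Phi$ has only simple poles and is bounded at infinity. It equals $I$ when $z=\zeta$. Hence
$$\wedge^k\Phi(\zeta,z)=I+(z-\zeta)\sum_{i,j\in J}\frac{C^{(k)}_{ij}}{(\zeta-\lambda_i)(z-\lambda_j)} .\tag{15}$$

Fix $z\in\Delta_j\setminus\{\lambda_j\}$ and put $W(\zeta)=\Phi(\zeta,z)D_j(z)$. By (7) and (8), its residue at $\lambda_i$ is
$$(z-\lambda_i)(\lambda_i-H')x_i\,y_iY_j(z).$$
The maximum principle in $z$ gives $\|\wedge^{k-1}W(\zeta)\|\le\Gamma_{k-1}$ for $\zeta\in\Omega$. Lemma 2 and (15) now imply
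$$\Big\|\sum_{l\in J}\frac{C^{(k)}_{il}}{z-\lambda_l}\,\big(\wedge^kD_j(z)\big)\Big\|\le2\,\|y_iY_j(z)\|\,\Gamma_{k-1}.$$

Let $z\to\lambda_j$ and use (9). Boundedness forces $C^{(k)}_{ij}(I-\Pi_j^{(k)})=0$. Multiplying on the right by $\Pi_j^{(k)}$ before taking the limit gives
$$\|C^{(k)}_{ij}\|\lesssim Ka_{ij}\Gamma_{k-1}.$$
For $1\le k<m$, identity (4) also gives
$$\|C^{(k)}_{ij}\|=\|C^{(m-k)}_{ji}\|\lesssim Ka_{ji}\Gamma_{k+1}.$$
Multiply these two bounds and use (15). We obtain
$$\Gamma_k^2\le(PK)^2\,\Gamma_{k-1}\Gamma_{k+1}.$$
Thus $\log\Gamma_k-k(m-k)\log(PK)$ is convex in $k$ and vanishes at $k=0$ and $k=m$. It follows that
$$\Gamma_1\le(PK)^{m-1}.\tag{16}$$

It remains to bound $X^{-1}$. Fix $i\in J$ and choose $l$ with $|y_l'x_i|\ge1/n$. Integrate
$$\frac{y_l'\Phi(\zeta,z)}{\zeta-\lambda_l}=y_l'(\zeta-H)^{-1}R(z)$$
over $\zeta\in\partial\Delta_i$. This gives $\|y_iR(z)\|\le nK\Gamma_1$ on $\Omega$.

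Let $j\in J\setminus\{i\}$, and let $x\in\mathcal S_j$ be a unit vector. By (3), the equation $(\tilde A-\lambda_j\tilde E)w=\tilde Ex$ has a solution with $\|w\|\le(n+1)/\mu$. Put
$$u(z)=(\lambda_j-H')x+(z-\lambda_j)\big(x+(\lambda_j-H')w\big).$$
Then $u(z)\in\mathcal U$, and $|u(z)|_0\lesssim1/\mu$ on $\Delta_j$. Moreover,
$$(z-H')^{-1}u(z)=x+(z-\lambda_j)w-(z-\lambda_j)^2(z-H')^{-1}w .$$
So $y_iR(z)u(z)$ is holomorphic on $\Delta_j$ and equals $(\lambda_j-\lambda_i)y_ix$ at the centre. Hence $a_{ij}\lesssim K\Gamma_1/\mu$.

Also $a_{ii}\le\theta$, and $y_ix_j'=0$ for $j\notin J$. Therefore
$$\|y_i\|\le K\|y_iX'\|\lesssim K^2\Gamma_1/\mu\qquad(i\in J).$$
The other rows obey the same bound, since $\sum_{j\notin J}x_jy_j=I-\sum_{i\in J}x_iy_i$ and these $x_j$ are orthonormal. Now apply (16). ∎

**Note.** Suppose that all poles are finite, real and distinct. Let $X$ be real and admissible, and suppose that no change of two columns increases $|\det X|$. These are the matrices that the two-column maximization of [12], taken over all pairs, cannot improve. The proof of Lemma 4 excludes heavy cycles of length one or two. Theorem 9 therefore gives
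$$\kappa(X)\le\mu^{-1}\big((2n/\delta)^c\kappa_*\big)^{m+1}.$$

### 3.7 Algorithm

**Algorithm 1.** *Input:* $E,A,B$ and the poles. *Output:* real $F,G$.

1. Compute orthonormal bases of the spaces $\mathcal S_j$.
2. If $r\notin\{q,n-1\}$, fix the infinite eigenvectors as in Section 3.4.
3. Draw every other column $x_j$ independently and uniformly from the unit sphere of $\mathcal S_j$.
4. Make $X$ self-conjugate by Lemma 3.
5. While $X$ has a heavy cycle, improve it by Lemma 4.
6. Compute $F,G$ from (5).

We count exact arithmetic operations, comparisons, square roots and Gaussian samples.

**Theorem 10.** *Under the standing assumptions of Section 2, Algorithm 1 almost surely returns a feasible real PD-SF. Its expected cost is $O(n^5\log n)$ operations.*

(a) *If $r=q$ or $r=n-1$, its output satisfies* (2).

(b) *Otherwise, with probability at least $1/2$, its output satisfies*
$$\kappa(X)\le\mu^{-1}\big((2n/\delta)^c\kappa_*\big)^{2m+2}.$$

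*Proof.* Let $V$ be the largest value of $|\det X|$ among admissible matrices compatible with Step 2. Almost surely $V>0$.

Start from a maximizer and replace its free columns, one at a time, by those drawn in Step 3. At each replacement the determinant is a linear functional of the new column. Its norm on $\mathcal S_j$ is at least the modulus of the previous determinant.

A coordinate of a uniform unit vector in $\mathbb C^d$ has squared modulus below $t$ with probability at most $dt$. Thus, with probability at least $1-\varepsilon$, Step 3 gives $|\det X|\ge(\varepsilon/n^2)^{n/2}V$. By Lemmas 3 and 4, Step 5 then runs at most
$$n+\tfrac n2\log_2(n^2/\varepsilon)$$
times. Integrating this tail bound gives the expected cost.

Part (a) is Theorem 6. Part (b) follows from Lemma 5 and Theorem 9. ∎

## 4 Extremal examples

The examples consist of $m$ decoupled chains. At each of $m$ frequency scales there is a surplus of poles. The determinant favours spreading this surplus evenly over the chains still available, so the longest chain accumulates a harmonic sum. The pattern is modelled on the lower bound of Azar, Naor and Rom for online load balancing [1].

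**Theorem 11.** *Fix $m\ge1$, $c>0$ and $0\le\gamma<1+h_m$. There are a strongly controllable system with $m$ inputs and a list of distinct poles, one infinite and the others negative, such that $r=q$ and every real maximizer of $|\det X|$ satisfies*
$$\kappa(X)>(2n/\delta)^c\,\kappa_*^{\gamma}.$$
*For $\gamma<h_m$, the same inequality occurs with $E=I$ and distinct negative poles.*

*Proof.* Let $N$ be a positive multiple of $m!$, and let $t\to\infty$. Implied constants in this proof depend only on $m$ and $N$.

*The system.* Use coordinates $(i,p)$ with $1\le i\le m$ and $0\le p\le Ni$. Put $\pi_0=d_0=0$, and for $1\le k\le m$ put
$$\pi_k=N(k-1)+\frac N{m-k+1},\qquad d_k=\sum_{l=1}^k\frac N{m-l+1}.$$
Thus $\pi_m=Nm$ and $d_m=Nh_m$. Define
$$\psi(p)=\sum_{l=1}^m\big(p-N(l-1)\big)_+,\qquad \hat\psi(p)=\sum_{l=1}^m(p-\pi_l)_+ ,$$
and consider the controllable system
$$\dot x_{i,p}=t^{\psi(p+1)-\psi(p)}x_{i,p+1}\quad(p<Ni),\qquad \dot x_{i,Ni}=u_i .$$
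The eigenvectors available at a pole $\lambda$ are $x_{i,p}=g_it^{-\psi(p)}\lambda^p$, with $g_1,\dots,g_m$ arbitrary.

For $0\le k<m$, let $I_k$ be the set of coordinates with $\pi_k<p\le\pi_{k+1}$, and add those with $p=0$ to $I_0$. The poles of group $k$ are
$$-\nu t^k,\qquad 1\le\nu\le|I_k| .$$
Then $1/\delta=O(t^{m-1})$, even after $\infty$ is added as a pole.

We use the following identity. For $0=b_0\le b_1\le\dots\le b_m$,
$$kp-\sum_{l=1}^m(p-b_l)_+=\sum_{l=1}^k\min(p,b_l)-\sum_{l>k}(p-b_l)_+ .\tag{17}$$
Its maximum over $0\le p\le Ni$ is $\sum_{l\le k}\min(Ni,b_l)$. If $Ni\ge b_k$, the maximum is attained exactly at those $p$ with $b_k\le p\le b_{k+1}$.

*Matrices of large determinant.* By (17), a unit eigenvector in group $k$ has
$$g_i=\hat g_i\,t^{-\sum_{l\le k}\min(Ni,\,N(l-1))},\qquad |\hat g_i|\le1 .$$
Obtain $\hat X$ from $X$ by multiplying row $(i,p)$ by $t^{\psi(p)-\hat\psi(p)}$ and each column of group $k$ by $t^{-d_k}$. Each entry of $\hat X$ is $\hat g_i(-\nu)^p$ times a power of $t$. By (17), the exponent is at most $d_{\min(i,k)}-d_k\le0$. It is zero exactly when $i\ge k$ and $\pi_k\le p\le\pi_{k+1}$.

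Every subsequential limit $\hat X_0$ is therefore block upper bidiagonal. Column group $k$ meets only the rows in $I_k$ and, if $k\ge1$, the rows $(i,\pi_k)\in I_{k-1}$.

Suppose that each column is supported on one chain, and that in each group the number of columns on a chain matches its number of rows in $I_k$. The limiting diagonal blocks are then direct sums of nonsingular scaled Vandermonde matrices. Consequently, for any family $X$ whose determinant is within a constant factor of the maximum, every limit $\hat X_0$ is nonsingular.

For such a limit, let $\xi=\hat X_0^{-1}e_{m,Nm}$, with blocks $\xi_0,\dots,\xi_{m-1}$. Clearly $\xi_{m-1}\ne0$. Suppose that $\xi_k\ne0$ and $\xi_{k-1}=0$. The rows with $\pi_k\le p<\pi_{k+1}$ then give
$$\sum_\nu\xi_{k,\nu}\,\hat g_{\nu,i}\,(-\nu)^{p-1}=0\qquad\text{for all }(i,p)\in I_k .$$
So $(\xi_{k,\nu}/\nu)_\nu$ is a null vector of the $k$th diagonal block, a contradiction. Hence $\xi_0\ne0$.

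Undo the scaling, noting that $\psi(Nm)-\hat\psi(Nm)=Nh_m$. For some $c_0>0$ and all large $t$,
$$\|X^{-1}e_{m,Nm}\|\ge c_0t^{Nh_m},\qquad \|X^{-1}e_{m,0}\|=O(1).\tag{18}$$

*A better conditioned matrix.* Partition the coordinates instead into the sets
$$I_k'=\{(i,p):i>k,\ N(k-1)<p\le Nk\}\ \cup\ \{(k+1,p):p>Nk\},$$
for $0\le k<m$. For both partitions, the first $k$ sets together contain
$$\sum_{i<k}(Ni+1)+(m-k+1)\big(N(k-1)+1\big)+N$$
coordinates. Thus $|I_k'|=|I_k|$. Choose the columns of $X'$ on single chains according to the sets $I_k'$.

Multiply row $(i,p)$ of $X'$ by $t^{(p-N(i-1))_+}\le t^N$. On chain $i$ this removes the term $l=i$ from $\psi$. By (17), the scaled matrix tends to a block triangular matrix whose diagonal blocks are again direct sums of nonsingular scaled Vandermonde matrices. Therefore
$$\|X'^{-1}\|=O(t^N),\qquad \|X'^{-1}e_{m,0}\|=O(1).\tag{19}$$
If $\gamma<h_m$, choose $N$ with $N(h_m-\gamma)>c(m-1)$ and then take $t$ large. This proves the assertion for $E=I$.

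*One algebraic constraint.* Add a coordinate $x_*$, the equation $0=x_*$ and the pole $\infty$. In the equation for $x_{m,0}$, replace $\dot x_{m,0}$ by $\dot x_{m,0}-t^N\dot x_*$.

The new $E$ has a zero last row, and its null space is spanned by $f=e_{m,0}+t^{-N}e_*$. The last entry of $Af$ is nonzero, so the system is strongly controllable, with $r=q=n-1$. The finite eigenvector spaces are unchanged. The infinite one is spanned by $f$ and the vectors $e_{i,Ni}$.

Finally, change the state to $Lx$, where $L=I+e_{m,0}e_{m,Nm}^\top$. As $L$ does not depend on $t$, determinants and condition numbers of normalized matrices change only by bounded factors.

The determinant is the product of the determinant of the finite block $X_f$ and the $e_*$ component of the last column. For a maximizer, $X_f$ therefore satisfies (18) in the old coordinates. Its last column is parallel to the shortest vector of the form $L(f+\sum_ic_ie_{i,Ni})$, which is $L(f-\frac12e_{m,Nm})$. Block inversion gives
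$$\kappa(X)\ge c_1t^N\big\|X_f^{-1}\big(e_{m,0}-\tfrac12e_{m,Nm}\big)\big\|\ge c_2t^{N(1+h_m)}$$
with $c_1,c_2>0$.

In contrast, appending $f$ to $X'$ and using (19) gives $\kappa_*=O(t^N)$. Choose $N$ with $N(1+h_m-\gamma)>c(m-1)$, and then take $t$ large. ∎

## 5 Conclusions

For distinct poles, determinant maximization reaches the optimal condition number raised to the power $1+h_m$, up to a factor $(2n/\delta)^{O(h_m)}$. No smaller power holds for all determinant maximizers. Cycle exchanges achieve the same guarantee in expected polynomial time, for standard and descriptor systems alike. The guarantee also covers repeated infinite poles when the feedback assigns the maximal number of finite poles.

For other multiplicities of the infinite pole we have proved only an exponent linear in $m$. Repeated finite poles, the size of the gains and the effect of rounding errors have not been treated. It is also open whether a different polynomial-time method can achieve an exponent independent of $m$.
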